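\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Tail Truncation in Rare-Event Estimation:\\ An Elementary Proof of the Light versus Heavy Tail Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the probability that a sum of $n$ i.i.d.\ variables exceeds a high level changes when the tail of each summand is removed. Huang, Lam and Liu showed that a truncation level of order $\log n$ preserves this probability for light tails, whereas even a nearly linear level destroys it for heavy tails. Their light-tailed theorem rests on Edgeworth expansions for a triangular array. We prove it in about a page, using exponential tilting and the exchangeability of the summands. The proof needs no Fourier analysis, no limit theorem and no distinction between lattice and non-lattice laws. It also weakens the hypotheses and gives an error bound for every $n$. Short proofs of the heavy-tailed theorems complete the dichotomy.
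\end{abstract}

\section{Introduction.}\label{sec:intro}

Probabilities of large losses, overloads and failures are usually computed from an input model fitted to data. Since the data say little about the region beyond the largest observation, it matters how much the answer depends on that region. The basic test case is $P(S_n>\gamma)$, where $S_n$ is a sum of $n$ i.i.d.\ inputs and the missing information is modeled by conditioning each input to be at most $u$.

Huang, Lam and Liu \cite{HLL}, extending the conference paper \cite{HL}, found a dichotomy in this problem. Take $\gamma=bn$ with $b$ above the input mean. For regularly varying tails, truncation at $u=O(n/\sqrt{\log n})$ loses almost all of the probability, while $u=n^\beta$ with $\beta>1$ preserves it (\cite{HLL}, Theorems 1 and 2). For light tails, a suitable multiple of $\log n$ already preserves it (\cite{HLL}, Theorem 3). This last theorem accounts for nearly all of their technical work. They find the exact asymptotic of the truncated probability and match it with the Bahadur--Rao formula \cite{BR} for the original one. As the truncated law changes with $n$, they first prove two Edgeworth expansions for triangular arrays, one lattice and one non-lattice, by long estimates on characteristic functions. Yet the conclusion concerns only a ratio, which prompts our question:

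\begin{enumerate}
\item[1.] \emph{Can the truncated and the original probabilities be compared without evaluating either of them?}
\end{enumerate}

We show that they can. Truncation can spoil the rare event only when some summand exceeds $u$. We prove that fixing one summand at the value $x$ multiplies the probability of the event by at most $Ce^{\theta^*x}$, where $\theta^*$ is the usual tilting parameter and $C$ does not depend on $n$ or $x$. A union bound then gives the theorem. The one fact needed about the remaining summands is that a centered random walk lies near the origin with probability at least a constant times its probability of lying in any given unit interval. This comes from observing that $E[T;T>y]$ is largest at $y=0$, for any integrable $T$.

We close by relating the argument to earlier work. The dichotomy is due to \cite{HL,HLL}. Isolating the event that a summand exceeds $u$ is also how \cite{HLL} treats heavy tails; we carry that reduction over to light tails. That a summand follows approximately the tilted law, given a large deviation of the sum, is the Gibbs conditioning principle \cite{Cs}. Quantitative comparisons of this kind are usually drawn from local limit theorems or Edgeworth expansions (e.g., \cite{DF,Ja}), whose place is taken here by Lemma \ref{lem:origin}. The identity behind that lemma belongs to Stein's method. Stein used it to bound the probability of a short interval from above (see \cite{HC} and Section 6 of \cite{BC}). In the form we need, it expresses two properties of the zero-bias distribution of Goldstein and Reinert (\cite{GR}, Lemma 2.1, parts 2 and 5): it has its mode at zero, and for a sum it is obtained by replacing one summand. We use the location of the mode to get a lower bound near the origin. For heavy tails we use the classical single-jump lower bound and the truncated Chernoff bound of Fuk and Nagaev \cite{FN,Na}, and claim no new technique. Finer asymptotics for related heavy-tailed truncation schemes are in \cite{Ch,CB}, and the insensitivity of light-tailed sums to polynomially high truncation is noted, on the logarithmic scale, in Section 5 of \cite{KLP}.

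Section \ref{sec:setting} states the results and explains why they contain those of \cite{HLL}. Appendix \ref{sec:closed} covers the event $\{S_n\ge\gamma\}$, and Appendix \ref{sec:proofs} gives the proofs.

Limits are taken as $n\to\infty$ unless stated otherwise. The symbols $o$ and $O$ have their usual meanings, $a_n=\omega(b_n)$ means $a_n/b_n\to\infty$, and $a_n\sim b_n$ means $a_n/b_n\to1$. We write $E[Z;A]$ for $E[Z\mathbf 1_A]$.

\section{Setting and Theory.}\label{sec:setting}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with distribution function $F$, tail $\bar F=1-F$ and finite mean $\mu$, and let $S_n=X_1+\cdots+X_n$. No density is assumed. For a level $u$ with $F(u)>0$, let $\tilde F_u$ be the law of $X$ given $X\le u$. Write $p(G)$ for the probability of $\{S_n>\gamma\}$ when the summands have law $G$. Both $\gamma$ and $u$ may depend on $n$.

One coupling serves for both types of tail. Put $\tilde X_i=X_i$ if $X_i\le u$, and otherwise let $\tilde X_i$ be a fresh independent draw from $\tilde F_u$. The $\tilde X_i$ are i.i.d.\ with law $\tilde F_u$, and $\tilde X_i\le\min(X_i,u)$. Their sum $\tilde S_n$ is at most $S_n$, with equality unless some $X_i$ exceeds $u$. Hence, by a union bound and symmetry,
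\begin{equation}\label{coupling}
0\le p(F)-p(\tilde F_u)\le nP(S_n>\gamma,\ X_n>u).
\end{equation}

\subsection{Heavy-Tailed Case.}

Assume that, for a slowly varying function $L$,
\begin{equation}\label{heavy}
\bar F(t)=L(t)t^{-\alpha},\quad \alpha>2,\qquad EX^2<\infty,\qquad \gamma-n\mu=\omega(\sqrt{n\log n}).
\end{equation}
The rare event is then produced by one summand of order $\gamma-n\mu$, so the outcome depends on whether truncation leaves room for such a summand.

\begin{theorem}[Low truncation of a heavy tail]\label{thm:low}
Assume \eqref{heavy}. If $u\le\mu+o(\gamma-n\mu)$, then
\[
p(\tilde F_u)-p(F)=-p(F)(1+o(1)).
\]
\end{theorem}

\begin{theorem}[High truncation of a heavy tail]\label{thm:high}
Assume \eqref{heavy}. If $u=\omega(\gamma-n\mu)$, then
\[
p(\tilde F_u)-p(F)=o(p(F)).
\]
\end{theorem}

Theorems 1 and 2 of \cite{HLL} are special cases. They assume $E|X|^{2+\delta}<\infty$ and, respectively, $u\le\mu+O((\gamma-n\mu)/\sqrt{\log n})$ and $u=\omega((\gamma-n\mu)^\beta)$ for some $\beta>1$.

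\subsection{Light-Tailed Case.}

Let $\psi(\theta)=\log Ee^{\theta X}$, and let $\mathcal D^\circ$ be the interior of the set on which $\psi$ is finite. Assume that
\begin{equation}\label{light}
\gamma=bn\ \text{ with } b>\mu,\qquad 0\in\mathcal D^\circ,\qquad \psi'(\theta^*)=b\ \text{ for some }\theta^*\in\mathcal D^\circ.
\end{equation}
Since $\psi$ is convex and $\psi'(0)=\mu<b$, we have $\theta^*>0$.

The right side of \eqref{coupling} must now be compared with $p(F)$. Chernoff's bound is too crude for this purpose, because it loses a factor of order $\sqrt n$. That factor reflects the chance that the tilted random walk ends in a given short interval. The next lemma lets us bound both quantities in terms of the same such chance, which then cancels.

\begin{lemma}[The origin is a nearly most likely location]\label{lem:origin}
Let $Y,Y_1,Y_2,\ldots$ be i.i.d.\ with mean zero, finite variance and $P(Y>1)>0$. Put $T_m=Y_1+\cdots+Y_m$, with $T_0=0$, and
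\[
M_m=\sup_{y\in\mathbb R}P(y\le T_m\le y+1).
\]
There are constants $K,c>0$ such that $P(|T_m|\le K)\ge cM_m$ for all $m\ge0$.
\end{lemma}

This leads to our main theorem.

\begin{theorem}[Truncation of a light tail]\label{thm:light}
Assume \eqref{light}. If
\begin{equation}\label{cond}
u\to\infty\qquad\text{and}\qquad nE[e^{\theta^*X};X>u]\to0,
\end{equation}
then $p(\tilde F_u)-p(F)=o(p(F))$. Moreover, if $X$ is unbounded above, there is a constant $C$, depending only on $F$ and $b$, such that for all $n\ge1$ and all $u$ with $F(u)>0$,
\begin{equation}\label{bound}
0\le\frac{p(F)-p(\tilde F_u)}{p(F)}\le Cn\,E[e^{\theta^*X};X>u].
\end{equation}
\end{theorem}

Theorem 3 of \cite{HLL} assumes that $ne^{-\theta'u}\to0$ for some $\theta'>0$ with $\theta^*+\theta'\in\mathcal D^\circ$. This implies \eqref{cond}, since
\[
nE[e^{\theta^*X};X>u]\le ne^{-\theta'u}\,Ee^{(\theta^*+\theta')X}.
\]
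Thus Theorem \ref{thm:light} contains their theorem, and it drops their requirement that $0<P(X=b)<1$ when $F$ is lattice. Two of their examples show the gain in the truncation level.

\begin{example}
For $F=N(\mu,\sigma^2)$ the tilted law is $N(b,\sigma^2)$, so \eqref{cond} holds when $u\ge b+\sigma\sqrt{2\log n}$. The condition of \cite{HLL} requires $u$ of order at least $\log n$.
\end{example}

\begin{example}
For the exponential law with rate $\nu$, we have $\theta^*=\nu-1/b$ and $E[e^{\theta^*X};X>u]=\nu be^{-u/b}$. So \eqref{cond} holds when $u-b\log n\to\infty$. The condition of \cite{HLL} requires $u\ge b'\log n$ for some $b'>b$.
\end{example}

The exact asymptotics of the truncated probability, from which \cite{HLL} deduces its theorem, now follow from it. Under \eqref{light}, the Bahadur--Rao theorem (\cite{BR}; see (4) and (5) in \cite{HLL} for this form) gives
\begin{equation}\label{BR}
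p(F)\sim\frac{\kappa\,e^{n(\psi(\theta^*)-b\theta^*)}}{\sqrt{2\pi n\psi''(\theta^*)}},
\end{equation}
where $\kappa=1/\theta^*$ if $F$ is non-lattice, and $\kappa=h/(e^{\theta^*h}-1)$ if $F$ is lattice with span $h$ and $0<P(X=b)<1$. By Theorem \ref{thm:light}, the same formula holds for $p(\tilde F_u)$ under \eqref{cond}. This recovers Lemma 1 of \cite{HLL}. None of our proofs uses \eqref{BR}.

\appendix

\section{Results for $P(S_n\ge\gamma)$.}\label{sec:closed}

Allowing equality in the rare event changes none of the three theorems. The following statement contains the conclusions on truncation error in Theorems 4--6 of \cite{HLL}.

\begin{theorem}[Non-strict exceedance]\label{thm:closed}
Theorems \ref{thm:low}, \ref{thm:high} and \ref{thm:light} remain true when $p(G)$ is defined as the probability of $\{S_n\ge\gamma\}$.
\end{theorem}

\section{Proofs.}\label{sec:proofs}

The heavy- and light-tailed arguments share only the coupling behind \eqref{coupling}, and can be read separately. For heavy tails we use, besides the definition of regular variation, the standard fact that $\log L(t)/\log t\to0$ as $t\to\infty$ (\cite{BGT}, Proposition 1.3.6). That is, $\bar F(t)=t^{-\alpha+o(1)}$.

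\begin{proof}[Proofs of Theorems \ref{thm:low} and \ref{thm:high}]
Monotonicity and regular variation give $\bar F(t+\mu)/\bar F(t)\to1$ as $t\to\infty$. We may therefore subtract $\mu$ from $X$ and $u$, and $n\mu$ from $\gamma$, and assume $\mu=0$. Let $\sigma^2=EX^2$. The $n$ events
\[
\Big\{X_i>2\gamma,\ \ \max_{j\ne i}X_j\le2\gamma,\ \ S_n-X_i\ge-\gamma\Big\}
\]
are disjoint, and each implies $S_n>\gamma$. By independence and Chebyshev's inequality, for large $n$,
\begin{equation}\label{onejump}
P(S_n>\gamma)\ge n\bar F(2\gamma)\Big(1-\frac{n\sigma^2}{4\gamma^2}-\frac{n\sigma^2}{\gamma^2}\Big)\ge\frac n2\,\bar F(2\gamma).
\end{equation}

Suppose $u=\omega(\gamma)$. By \eqref{coupling} and \eqref{onejump}, the relative error is at most $2\bar F(u)/\bar F(2\gamma)$. For each fixed $s>0$ this is eventually at most $2\bar F(2s\gamma)/\bar F(2\gamma)$, which tends to $2s^{-\alpha}$. Letting $s\to\infty$ proves Theorem \ref{thm:high}.

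Now suppose $u\le o(\gamma)$, and put $\lambda=(\alpha+1)(\log\gamma)/\gamma$. Since $\tilde X_1\le\min(X_1,u)$ and $e^z\le1+z+z^2$ for $z\le1$,
\[
e^{\lambda\tilde X_1}\le1+\lambda X_1+\lambda^2X_1^2+e^{\lambda u}\mathbf 1_{\{X_1>1/\lambda\}}.
\]
Here $e^{\lambda u}\le\gamma^{o(1)}$ and $\bar F(1/\lambda)=\gamma^{-\alpha+o(1)}$. As $\alpha>2$, the last term has expectation at most $\lambda^2$ for large $n$, and so $Ee^{\lambda\tilde X_1}\le1+(\sigma^2+1)\lambda^2$. Also $n\lambda^2=o(\log\gamma)$, because considering $\gamma\le n$ and $\gamma>n$ separately gives
\[
\frac{n\log\gamma}{\gamma^2}\le\max\Big(\frac{n\log n}{\gamma^2},\frac{\log\gamma}{\gamma}\Big)\to0.
\]
By Markov's inequality,
\begin{equation}\label{chernoff}
P(\tilde S_n\ge\gamma)\le\exp\big(-\lambda\gamma+(\sigma^2+1)n\lambda^2\big)=\gamma^{-\alpha-1+o(1)}.
\end{equation}
Since $p(F)\ge\gamma^{-\alpha+o(1)}$ by \eqref{onejump}, we get $p(\tilde F_u)=o(p(F))$, which is Theorem \ref{thm:low}.
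\end{proof}

The next two proofs make up the whole of the light-tailed argument.

\begin{proof}[Proof of Lemma \ref{lem:origin}]
Let $q=P(Y>1)$, and let $r_j=E[|Y|;|Y|\ge j]$ for $j=0,1,\ldots$. Since $\sum_{j\ge1}r_j\le EY^2$, we can fix an integer $K\ge1$ with $\sum_{j\ge K}r_j\le q/4$. Define
\[
k(z)=E[Y;Y>z]=E[-Y;Y\le z],
\]
where the two expressions agree because $EY=0$. Using the first for $z\ge0$ and the second for $z<0$, we see that
\[
k(z)\ge q\ \text{ for }0\le z\le1,\qquad 0\le k(z)\le r_j\ \text{ for }|z|\ge j.
\]
By independence and then exchangeability,
\[
Ek(y-T_m)=E[Y_{m+1};T_{m+1}>y]=\frac{E[T_{m+1};T_{m+1}>y]}{m+1}.
\]
The right side is largest at $y=0$, where it collects all the positive values of $T_{m+1}$ and no negative ones. Hence, for every $y$,
\[
qP(y-1\le T_m\le y)\le Ek(y-T_m)\le Ek(-T_m).
\]
Take the supremum over $y$, and split the last expectation according to the size of $|T_m|$. Since $P(j<|T_m|\le j+1)\le2M_m$, we obtain
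\[
qM_m\le r_0P(|T_m|\le K)+2M_m\sum_{j\ge K}r_j\le r_0P(|T_m|\le K)+\frac q2M_m.
\]
This proves the lemma with $c=q/(2r_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
If $X$ is bounded above and $u\to\infty$, then $\tilde F_u=F$ for large $n$. So assume that $X$ is unbounded above. It suffices to prove \eqref{bound}.

Write $\theta=\theta^*$, $m=n-1$, $Y_i=X_i-b$ and $T_m=S_m-mb$. Let $Q$ be the probability under which the $X_i$ are i.i.d.\ with law $e^{\theta x-\psi(\theta)}dF(x)$. With $\rho=e^{\psi(\theta)-b\theta}$, we have for every Borel set $B$
\begin{equation}\label{tilt}
P(T_m\in B)=\rho^mE_Q[e^{-\theta T_m};T_m\in B].
\end{equation}
Under $Q$, the $Y_i$ are unbounded above, with mean $\psi'(\theta)-b=0$ and variance $\psi''(\theta)<\infty$. Let $M_m$, $K$ and $c$ be as in Lemma \ref{lem:origin}, applied under $Q$.

Cutting $[y,\infty)$ into unit intervals in \eqref{tilt} gives, for every real $y$,
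\begin{equation}\label{upper}
P(T_m\ge y)\le\rho^m\sum_{j\ge0}e^{-\theta(y+j)}M_m=\frac{e^{-\theta y}}{1-e^{-\theta}}\,\rho^mM_m.
\end{equation}
On the other hand, $Y_n>K$ and $|T_m|\le K$ together force $S_n>bn$. By \eqref{tilt} and Lemma \ref{lem:origin},
\begin{equation}\label{lower}
P(S_n>bn)\ge\bar F(b+K)\,P(|T_m|\le K)\ge c\,e^{-\theta K}\bar F(b+K)\,\rho^mM_m>0.
\end{equation}
Divide \eqref{upper}, with $y=b-x$, by \eqref{lower}. The factor $\rho^mM_m$ cancels, leaving
\[
P(S_{n-1}+x\ge bn)\le Ce^{\theta x}P(S_n>bn),\qquad C=\frac{e^{\theta(K-b)}}{c(1-e^{-\theta})\bar F(b+K)},
\]
for all $n\ge1$ and all real $x$. Integrating over $x>u$ against $dF(x)$ yields
\begin{equation}\label{key}
P(S_n\ge bn,\ X_n>u)\le C\,E[e^{\theta X};X>u]\,P(S_n>bn).
\end{equation}
Together with \eqref{coupling}, this proves \eqref{bound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
The same coupling gives \eqref{coupling} with $S_n\ge\gamma$ in place of $S_n>\gamma$. The upper bounds \eqref{chernoff} and \eqref{key} already concern the non-strict event. In \eqref{onejump} and on the right of \eqref{key}, the probability $P(S_n>\gamma)$ may be increased to $P(S_n\ge\gamma)$. The three conclusions follow as before.
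\end{proof}

\end{document}
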